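# Tight Time–Sample Tradeoffs for Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $s$ seed nodes, out of $n$, from which a random diffusion reaches as many nodes as possible in expectation. Sadeh, Cohen and Kaplan studied how many i.i.d. simulations this takes when the influence function is submodular and the normalized variance of the cascade size is at most $c$. They showed that $O(c\epsilon^{-2}s\ln n)$ simulations suffice for exhaustive search, used $O(c\epsilon^{-2}s^3\ln n)$ for greedy maximization, and asked about the gap.

We show that the gap can be narrowed but not closed. For $s\gg1/\epsilon$ and $n\ge(cs/\epsilon)^4$, a $(1-1/e-\epsilon)$-approximation with polynomially many queries needs
$$\Theta\!\left(\frac{c\,s^2\ln n}{\epsilon^2\ln s}\right)$$
simulations. More generally, with $n^{\Theta(t)}$ queries the answer is $\Theta\big(c\epsilon^{-2}s^2\ln n/(t\ln(s/t))\big)$, provided $t\ll\epsilon s$ and $\ln n\ge\ln^2(s/t)$. The lower bounds are unconditional and hold for one-step diffusions. The dependence on $s$ is the same for every constant approximation ratio. Under the randomized Exponential Time Hypothesis, polynomial-time algorithms need $\Omega(c\epsilon^{-2}s^2)$ simulations even when each simulation is given explicitly as a network of linear threshold nodes.

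## 1 Introduction

A diffusion spreads through a network in steps, starting from a set of active seed nodes. *Influence maximization* (IM) is the problem of choosing the seeds so that the expected spread is largest [8]. When the law of the diffusion is unknown, the choice has to be made from samples, and both samples and computation are costly. We determine how much of one can be traded for the other.

We use the *stochastic diffusion models* (SDMs) of Sadeh, Cohen and Kaplan [10]. Let $V$ be a set of $n$ nodes. A *simulation* assigns to each node $v$ a monotone activation function $\phi_v:2^{V\setminus\{v\}}\to\{0,1\}$, and an SDM is a distribution over simulations. Active nodes stay active. In each step, an inactive node $v$ becomes active if $\phi_v$ equals $1$ on the current active set.

Fix a step limit $\tau$, and let $R(T)$ be the number of nodes active after $\tau$ steps from the seed set $T$. The *influence* of $T$ is $I(T)=\mathbb E R(T)$, and $\mathrm{OPT}_s=\max_{|T|\le s}I(T)$. For $c\ge1$, let $\mathcal C(n,c)$ be the class of models in which $I$ is submodular and
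$$\operatorname{Var}R(T)\le c\,I(T)\max\{I(T),\mathrm{OPT}_1\}\qquad\text{for all }T.\tag{1}$$
Sadeh et al. proved (1) with $c=\tau$ for a family of independent models that includes Independent Cascade (IC), and with larger $c$ for several dependent models.

They then gave two algorithms for all of $\mathcal C(n,c)$, each with failure probability $\delta$. Exhaustive search over a median-of-averages oracle attains ratio $1-\epsilon$ from $O(c\epsilon^{-2}s\ln(n/\delta))$ simulations. Greedy runs in polynomial time and attains ratio $1-1/e-\epsilon$ from $O(c\epsilon^{-2}s^3\ln(n/\delta))$ simulations. Their paper ends by asking about the gap between these bounds. Spaeh, Haris, Ene and Nguyen [12] reduced the second bound to $\widetilde O(c\epsilon^{-4}s^2)$ for constant $\delta$. This left open whether an efficient algorithm could be linear in $s$.

### Contributions and overview

We show that it cannot. The tradeoff between queries and simulations is governed by
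$$\Lambda_t=\frac{c\,s^2}{\epsilon^2t^2}\left(\frac{t\ln n}{\ln(2s/t)}+\ln\frac1\delta\right).\tag{2}$$
The table gives the bounds for constant $\delta$. The parameter ranges are in Theorem 5.1 and Corollary 7.2.

| Queries | Simulations | Source |
|---|---|---|
| $n^{O(s)}$ | $O(c\epsilon^{-2}s\ln n)$ | [10] |
| polynomial | $O(c\epsilon^{-2}s^3\ln n)$ | [10] |
| polynomial | $\widetilde O(c\epsilon^{-4}s^2)$ | [12] |
| polynomial | $\Theta(c\epsilon^{-2}s^2\ln n/\ln s)$ | this paper |
| $n^{\Theta(t)}$ | $\Theta\big(c\epsilon^{-2}s^2\ln n/(t\ln(s/t))\big)$ | this paper |

The factor $s^2$ has a short explanation. Under (1), an event of probability $q$ can carry a $\sqrt{cq}$ fraction of the influence. For $q\approx d^2/(cs^2)$, this is the contribution of $d$ of the $s$ optimal seeds. We place the advantage of the first $d$ optimal seeds in such an event. An algorithm that never sees the event must guess more than $d$ optimal seeds at once before it can make progress. The remaining factors in (2) arise because each occurrence of the event gives only a noisy hint.

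Section 4 constructs these models, and Section 5 proves the query lower bound. Section 6 gives a conditional lower bound for explicitly presented networks. Section 7 gives a matching algorithm. The longer proofs are in the appendices.

Our lower bounds concern the class $\mathcal C(n,c)$, for which the greedy guarantee of [10] is stated. The hard models have dependent activation functions, and their simulations are submodular only in expectation. We make no such claim for IC models, where [12] matches the exhaustive-search bound in polynomial time.

## 2 Related work

The closest work is [10] and [12]. The general algorithm of [12, Theorem 3.4] uses few adaptive rounds and draws fresh simulations in each round. Our lower bound shows that its quadratic dependence on $s$ is necessary. Our upper bound saves a factor of $\epsilon^{-2}$ and logarithmic factors over it.

Hiding a set $H$ in a function of $|T|$ and $|T\cap H|$ goes back to Nemhauser and Wolsey [9], who also studied how larger query budgets improve the approximation ratio. Horel and Singer [6] considered submodular functions with adversarial relative error. For fixed $\beta>0$, they proved an exponential query lower bound at error $n^{-1/2+\beta}$, and showed that greedy fails at error $s^{-1+\beta}$. The constant offset in our case (B) below also appears in their coverage example. In our setting the error must come from unbiased monotone samples that satisfy (1), and the algorithm may inspect each sample separately.

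Gaps between statistical and computational sample complexity are known in learning theory [3, 11] and in sparse principal component detection [2]. The idea of letting rare examples disclose a computationally hidden secret comes from [3, 11].

Section 6 follows Dobzinski and Vondrák [4] in turning a query lower bound into a computational one by encoding the unique solution of a formula in the hidden set. It also uses hashing in the manner of color coding [1]. The additional difficulty here is that the gates of the circuit are nodes, and so can be chosen as seeds.

Our algorithm is the online greedy method of Streeter and Golovin [13] with exponential weights [5], applied to blocks of nodes and truncated values. Its analysis under (1) allows an unusually large learning rate, which gives the logarithm in the denominator of (2).

## 3 Preliminaries

**Algorithms.** An algorithm knows $n,s,c,\epsilon,\delta$ and receives $\ell$ i.i.d. simulations. A *query* $(i,T)$ returns the set of nodes active after $\tau$ steps when simulation $i$ is seeded with $T$. For $\tau=1$, this gives black-box access to every activation function. An algorithm has *ratio $\alpha$ with confidence $1-\delta$* if, on every model in $\mathcal C(n,c)$, with probability at least $1-\delta$ it returns a set $T$ with $|T|\le s$ and $I(T)\ge\alpha\,\mathrm{OPT}_s$.

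We use the median-of-averages guarantee of [10, Section 6], combined with a union bound.

**Lemma 3.1** ([10]). *Under (1), $O(c\epsilon^{-2}(s\ln n+\ln(1/\delta)))$ simulations give an estimator $\hat I$ such that, with probability at least $1-\delta$,*
$$|\hat I(T)-I(T)|\le\epsilon\max\{I(T),\mathrm{OPT}_1\}\qquad\text{for all }|T|\le s.$$
*Evaluating $\hat I(T)$ takes one query per simulation.*

**Second differences.** For a set function $f$ and distinct $u,v\notin T$, write $f_0,f_u,f_v,f_{uv}$ for its values at $T$, $T\cup\{u\}$, $T\cup\{v\}$, $T\cup\{u,v\}$. Put $\partial^2f=f_{uv}-f_u-f_v+f_0$. Then $f$ is submodular if all its second differences are nonpositive, and supermodular if they are all nonnegative.

**Lemma 3.2.** *If $f$ and $g$ are nonnegative, nonincreasing and supermodular, then so is $fg$. Moreover, $\partial^2(fg)\ge g_{uv}\,\partial^2f$.*

*Proof.* Every term on the right of the identity
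$$\partial^2(fg)=g_{uv}\partial^2f+f_0\partial^2g+(f_0-f_u)(g_u-g_{uv})+(f_0-f_v)(g_v-g_{uv})$$
is nonnegative. ∎

## 4 Models with a Hidden Seed Set

Fix parameters with $d$ an integer and
$$\epsilon\le10^{-4},\qquad 32\le d\le\epsilon s,\qquad n\ge(cs/\epsilon)^4,\tag{3}$$
and put $b=e^{-2/d}$. We treat two target ratios together:
$$\text{(A)}\quad\alpha=1-\frac1e-\epsilon,\quad\mu=\frac{720\,\epsilon d}{s};\qquad\qquad\text{(B)}\quad\alpha=500\epsilon,\quad\mu=\frac{d}{8\epsilon s}.$$
In both cases $\epsilon/s\le\mu\le1/8$. The parameter $\mu$ bounds the fraction of the influence carried by rare simulations.

Let $H\subseteq V$ have size $s$. For a set $T$ we write $z=|T|$ and $x=|T\cap H|$. A function of the integer pairs $(z,x)$ with $0\le x\le\min\{z,s\}$ is then also a set function.

### 4.1 Splitting a submodular function

The following lemma writes a submodular function as a sum of two monotone parts. One does not depend on $H$ until $x$ exceeds $d$, and the other is small. The proof is in Appendix A.

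**Lemma 4.1.** *In each of the cases (A) and (B) there are numbers $a\in[1-1/s,\,1-\epsilon/s]$ and $\gamma\in(0,\mu]$, a nondecreasing function $h(z)\in[0,1]$, and a function $F(z,x)\in[0,2]$ with $F(0,0)=0$, such that the following hold for*
$$G(z,x)=\gamma h(z)(1-a^zb^x),\qquad W=F-G.$$

1. *$F$ is a submodular set function.*
2. *$W$ is nondecreasing in $z$ and in $x$, and $W(z,x)=W(z,0)$ for $x\le d$.*
3. *$\gamma h(z)\le\mu F(z,x)$.*
4. *$F(s,d)+\epsilon<\alpha\,(F(s,s)-\epsilon)$.*

Since $W$ and $G$ are nondecreasing in both arguments, so is $F$.

### 4.2 The model

Set
$$q=\frac{4\mu^2}{c},\qquad K=\frac{cs}{\epsilon},\qquad L=\left\lceil\frac{6Ks}{\epsilon}\right\rceil,\qquad\omega(z)=\big(\max\{0,1-z/L\}\big)^2.$$
Then $q\le1/16$ and $\gamma/q\le K/4$. Also, by (3),
$$2Ls\le14cs^3/\epsilon^2\le K^3\le n^{3/4}.\tag{4}$$

The model $\mathcal G_H$ has $\tau=1$. A simulation is drawn as follows.

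With probability $q$ the simulation is *hinted*. In that case, draw a set $B$ that contains each node of $H$ with probability $1-ab$ and each other node with probability $1-a$, independently. Otherwise let $B=\emptyset$. Define
$$r(T)=W(z,x)+\frac\gamma q\,h(z)\,\mathbf 1[T\cap B\ne\emptyset],\qquad p(T)=1-\omega(z)\Big(1-\frac{r(T)}K\Big).$$
Finally, draw independent uniform thresholds $\theta_v\in(0,1]$ and set $\phi_v(T)=\mathbf 1[\theta_v\le p(T)]$.

The function $r$ is monotone and $0\le r\le2+K/4\le K$. So $p$ is monotone with values in $[0,1]$, and $\mathcal G_H$ is an SDM.

**Lemma 4.2.** *The influence function of $\mathcal G_H$ is submodular, and $\operatorname{Var}R(T)\le\frac c2I(T)^2$ for all $T$. For $z\le s$,*
$$\frac nK\,F(z,x)\le I(T)\le\frac nK\Big(F(z,x)+\frac\epsilon2\Big).\tag{5}$$
*In particular, $\mathcal G_H\in\mathcal C(n,c)$, and every $\alpha$-approximate seed set contains more than $d$ nodes of $H$.*

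*Proof.* In a hinted simulation, $T$ misses $B$ with probability $a^zb^x$. Hence $\mathbb Er=W+G=F$. Given $B$, the variable $R(T)-z$ is binomial with parameters $n-z$ and $p(T)$. Therefore
$$n-I(T)=\omega(z)\,(n-z)\,\big(1-F(z,x)/K\big).\tag{6}$$
The three factors are nonnegative, nonincreasing and supermodular. By Lemma 3.2, $I$ is submodular.

Equation (6) gives $I(T)\ge nF/K$ for every $T$. It also gives $I(T)/n\le2z/L+z/n+F/K$. For $z\le s$, the first two terms sum to at most $3s/L\le\epsilon/(2K)$. This proves (5). The claim about seed sets follows from (5) and property 4.

For the variance, note that $R(\emptyset)=0$, and let $z\ge1$. We have
$$\mathbb E\operatorname{Var}[R(T)\mid B]\le I(T)-1\le I(T)^2/4.$$
By property 3, $\operatorname{Var}r(T)\le\gamma^2h(z)^2/q\le cF^2/4$. So
$$\operatorname{Var}\mathbb E[R(T)\mid B]\le(n/K)^2\,cF^2/4\le cI(T)^2/4.$$
Adding the two bounds completes the proof. ∎

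## 5 Query Lower Bound

**Theorem 5.1.** *Let $\epsilon\le10^{-4}$, $\delta\le1/3$ and $n\ge(cs/\epsilon)^4$, and let $t$ be an integer with $1\le t\le\epsilon s/32$. Put $t'=t$ if $\ln n\ge\ln^2(s/t)$, and $t'=1$ otherwise. An algorithm that makes at most $n^t$ queries and has ratio $1-1/e-\epsilon$ with confidence $1-\delta$ must use*
$$\ell=\Omega\!\left(\frac{c\,s^2}{\epsilon^2t^2}\left(\frac{t'\ln n}{\ln(s/t)}+\ln\frac1\delta\right)\right)$$
*simulations, even on models with $\tau=1$. For ratio $500\epsilon$, the same bound holds with $\epsilon^{2}$ in place of $\epsilon^{-2}$. The implied constants are absolute.*

*Proof.* Use case (A) or (B) of Section 4 with $d=32t$, and put
$$J=\frac{\ln n}{16\ln(s/t)}.$$
Since $1/q=c/(4\mu^2)$, it suffices to prove $\ell q=\Omega(t'J+\ln(1/\delta))$.

Partition $V$ into $s$ groups, each of size at least $n/(2s)$. Form $H$ by choosing one uniform node from each group independently, and run the algorithm on $\mathcal G_H$. Let the *view* consist of the algorithm's coins, all thresholds $\theta_v$, the list of hinted simulations, and their sets $B$.

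**Queries determined by the view.** Call $T$ *informative* if $z<L$ and $x>d$. The answer to any other query can be computed from the view: if $z\ge L$ then $p(T)=1$, and if $x\le d$ then $W(z,x)=W(z,0)$.

Run the algorithm for at most $n^t$ queries, answering each as though it were not informative. Its queries and its output form a list of at most $n^t+1$ sets, determined by the view. If no listed set is informative, this run coincides with the real run, and the algorithm fails by Lemma 4.2.

**The law of $H$ given the view.** Let $m_v$ be the number of sets $B$ that contain $v$. By Bayes' rule, the choices in different groups remain independent given the view. Within a group, $v$ is chosen with probability proportional to $\beta^{m_v}$, where
$$\beta=\frac{1-ab}{b(1-a)}\ge1.$$
We have $1-ab\le3/d$, $b\ge3/4$ and $1-a\ge\epsilon/s\ge d/s^2$. Hence $\beta\le4s^2/d^2\le(s/t)^2$.

Call $v$ *frequent* if $m_v>J$. If $v$ is not frequent, then $\beta^{m_v}\le n^{1/8}$, so $v$ belongs to $H$ with conditional probability at most $2sn^{-7/8}$.

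Consider a listed set $T$ with $|T|<L$. Given the view, the number of nonfrequent nodes in $T\cap H$ is a sum of independent indicators, one per group. By (4), its mean is at most $2Lsn^{-7/8}\le n^{-1/8}$. It is therefore at least $16t$ with probability at most $(n^{-1/8})^{16t}=n^{-2t}$.

Let $\mathcal E$ be the event that $H$ has more than $16t$ frequent nodes. Since $d=32t$, a union bound over the list gives
$$\Pr[\text{success}\mid\text{view}]\le\frac2n+\Pr[\mathcal E\mid\text{view}].\tag{7}$$

**Three consequences.** First, suppose $\ell q\le J/10$. By Markov's inequality, with probability at least $9/10$ at most $J$ simulations are hinted, and then no node is frequent. By (7), the success probability is below $2/3$. So $\ell q>J/10$.

Second, suppose $\ln n\ge\ln^2(s/t)$ and $\ell q\le e^{-17}tJ$. For $v\in H$, the count $m_v$ is binomial with mean $\ell q(1-ab)\le e^{-17}J$. The Chernoff bound gives
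$$\Pr[m_v>J]\le(e\cdot e^{-17})^J=e^{-16J}\le t/s.$$
Thus $H$ has at most $t$ frequent nodes in expectation, and $\Pr[\mathcal E]\le1/16$. Again the success probability is below $2/3$. So in this range $\ell q>e^{-17}tJ$.

Third, with probability $(1-q)^\ell\ge e^{-2\ell q}$ no simulation is hinted. On this event, (7) bounds the success probability by $2/n\le1/3$. Hence $\delta\ge\frac23e^{-2\ell q}$, which gives $\ell q\ge\frac14\ln(1/\delta)$. ∎

## 6 Lower Bound for Explicit Threshold Networks

An algorithm might do better by reading the description of a simulation instead of querying it. We show that the quadratic bound survives.

Call a simulation a *threshold network* if
$$\phi_v(T)=\mathbf 1\Big[\sum_{u\in T}w_{uv}\ge\vartheta_v\Big]$$
for integers $0\le w_{uv},\vartheta_v\le n$. These integers may vary between simulations, and the algorithm receives all of them.

The *randomized Exponential Time Hypothesis* (cf. [7]) states that, for some $\xi>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\xi m})$.

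**Theorem 6.1.** *Assume the randomized Exponential Time Hypothesis. There is an absolute constant $\tau$ with the following property. For every randomized algorithm running in time $\mathrm{poly}(n,\ell)$, there are a constant $C$ and infinitely many $n$ such that, for all positive integers $c,s,1/\epsilon,\ell$ with*
$$\epsilon\le10^{-4},\qquad s\ge C/\epsilon,\qquad cs\le n^{1/C},\qquad\ell\le\frac{c\,s^2}{C\epsilon^2},$$
*the algorithm fails to attain ratio $1-1/e-\epsilon$ with probability more than $1/3$ on some $\tau$-step model in $\mathcal C(n,c)$ whose simulations are threshold networks.*

The proof is in Appendix B. When $s=n^{\Omega(1)}$, the next theorem shows that this bound is tight up to a constant factor.

## 7 A Matching Greedy Algorithm

**Theorem 7.1.** *For all $1\le t\le s$ and $\epsilon,\delta\in(0,1/2)$, there is an algorithm with ratio $1-1/e-\epsilon$ and confidence $1-\delta$ that uses $\ell=O(\Lambda_t)$ simulations. It makes $O(\ell(sn^t+\ell)\ln(2s))$ queries and runs in time $n^t\,\mathrm{poly}(n,\ell)$.*

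Let $k=\lceil s/t\rceil$, and write $s=t_1+\dots+t_k$ with $1\le t_j\le t$. Set
$$\Gamma=\frac{ck}\epsilon,\qquad\eta=\frac{\ln(ek)}\Gamma,\qquad m=\left\lceil\frac{ck^2}{\epsilon^2}\left(\frac{t\ln n}{\ln(ek)}+\ln\frac2\delta\right)\right\rceil.$$
The following procedure takes a guess $M$ for $\mathrm{OPT}_s$ and $m$ simulations, with reachability functions $R_1,\dots,R_m$.

> **Online block greedy.** For $i=1,\dots,m$, let $\bar R_i=\min\{R_i/M,\Gamma\}$ and $S_{i0}=\emptyset$. For $j=1,\dots,k$:
>
> 1. Draw a $t_j$-subset $A_{ij}$ of $V$ from the distribution $\pi_{ij}(A)\propto\exp\big(\eta\sum_{i'<i}g_{i'j}(A)\big)$.
> 2. Set $S_{ij}=S_{i,j-1}\cup A_{ij}$.
> 3. For every $t_j$-subset $A$, record $g_{ij}(A)=\bar R_i(S_{i,j-1}\cup A)-\bar R_i(S_{i,j-1})$.
>
> Return the candidates $S_{1k},\dots,S_{mk}$.

Appendix C shows that a good guess produces a good candidate. The estimator of Lemma 3.1 supplies the guesses and selects among the candidates.

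**Corollary 7.2.** *Assume the hypotheses on $\epsilon,\delta,n,t$ in Theorem 5.1, that $\ln(1/\delta)\le n$, and that $t$ exceeds a suitable absolute constant. If $t=O(1)$ or $\ln n\ge\ln^2(s/t)$, then the optimal number of simulations for ratio $1-1/e-\epsilon$ and confidence $1-\delta$ with $n^t$ queries is $\Theta(\Lambda_t)$.*

*Proof.* The lower bound is Theorem 5.1. For the upper bound, apply Theorem 7.1 with $\lceil t/2\rceil$ in place of $t$. It uses $O(\Lambda_t)$ simulations and $n^{t/2+O(1)}\le n^t$ queries. ∎

## Conclusion

For submodular diffusion models with bounded variance, a number of simulations linear in $s$ identifies a good seed set, but finding one efficiently takes a quadratic number, up to logarithmic factors. For polynomially many queries and in the range of Theorem 5.1, our bounds match in all of $n,s,c,\epsilon,\delta$.

Two questions remain. When $t$ is unbounded and $\ln n<\ln^2(s/t)$, our bounds differ by a factor of at most $O(t)$. We also do not determine the tradeoff for networks with fewer than $(cs/\epsilon)^4$ nodes.

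## A Splitting a submodular function: Proof of Lemma 4.1

We use $b^d=e^{-2}$ and $0.86/d\le1-b\le2/d$. We begin with the simpler case.

### A.1 Case (B)

Take $a=1-\epsilon/s$, $\gamma=d/(8s)=\epsilon\mu$ and $h(z)=\mathbf 1[z\ge1]$. Let
$$\chi(x)=a^x(1-\gamma+\gamma b^x)\qquad\text{for }x\le d+1,$$
and extend $\chi$ so that it is affine on $x\ge d$. Then $\chi$ is convex. For $x\le d$,
$$\chi(x)-\chi(x+1)=(1-\gamma)a^x(1-a)+\gamma(ab)^x(1-ab).$$
This is at most $(1-a)+\gamma(1-b)\le1/(2s)$, and at least $\gamma(ab)^d(1-b)\ge1/(100s)$. So $\chi$ is decreasing and $1/2\le\chi(s)\le99/100$. Define
$$F(z,x)=\epsilon h(z)+1-a^{z-x}\chi(x).$$

Since $z-x=|T\setminus H|$, Lemma 3.2 shows that $a^{z-x}\chi(x)$ is supermodular. As $h$ is submodular, property 1 holds. Property 3 follows from $F\ge\epsilon h$. Property 4 follows from
$$F(s,s)\ge\epsilon+\tfrac1{100},\qquad F(s,d)\le\epsilon+1-a^s(1-\gamma)\le3\epsilon.$$

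For property 2, put $\nu(x)=\chi(x)-\gamma(ab)^x$, which is positive for $x\le s$. Then
$$W(z,x)=\epsilon h(z)+1-\gamma-a^{z-x}\nu(x),$$
which is nondecreasing in $z$. For $x\le d+1$ we have $\nu(x)=(1-\gamma)a^x$, so $W$ does not depend on $x$ there. On $x\ge d$ the function $\nu$ is concave and decreasing, and
$$\nu(x)-\nu(x+1)\ge\nu(d)-\nu(d+1)=(1-a)\nu(d)\ge(1-a)\nu(x).$$
Thus $\nu(x+1)\le a\nu(x)$, which says that $W$ is nondecreasing in $x$.

### A.2 Case (A)

Take $a=1-1/s$, $h(z)=1-a^z$ and $\sigma=40\epsilon$. Define $\gamma$ by $\gamma b^d(1-b)=\sigma/s$. Then
$$\gamma\le9\sigma d/s=\mu/2,\qquad\gamma(1-b)\le8\sigma/s.\tag{8}$$
For all integers $z,x\ge0$, let
$$\psi(z)=a^z\Big(1+\frac\sigma s\sum_{i=1}^zh(i)\Big),\qquad D(z,x)=\psi(z)+\gamma a^zh(z)(b^x-b^d).$$
The definition of $\psi$ gives
$$\psi(z)-a\psi(z-1)=\frac\sigma s\,a^zh(z),\qquad\text{and hence}\qquad\psi(z)-\psi(z+1)\ge\frac{1-\sigma}s\,a^z.\tag{9}$$
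Define $F$ by
$$1-F(z,x)=\begin{cases}D(z,x)&\text{if }x\le d+1,\\ \psi(z-j)\,(1-j/s)&\text{if }x=d+j\text{ with }j\ge0.\end{cases}$$
The two formulas agree at $x=d$. They also agree at $x=d+1$, by (9) and the choice of $\gamma$. We have $F(0,0)=0$ and $F\le1$. Nonnegativity will follow from property 2.

**Property 1.** Because the formulas overlap on two values of $x$, every second difference can be computed from just one of them.

For the first formula, put $y=a^z$. Summing the geometric series gives
$$D=y+\frac\sigma s\,zy-(\sigma a+\gamma b^d)(y-y^2)+\gamma(y-y^2)b^x.$$
Add two nodes, and let $i_1,i_2\in\{0,1\}$ indicate whether they lie in $H$. The second differences of the first three terms are at least
$$y/s^2,\qquad-2\sigma y/s^2,\qquad-(\sigma+\gamma)y/s^2,$$
respectively. For the last term, let $\rho_i=1-ab^i$ and $\rho'_i=1-a^2b^i$. Then $\rho'_i\le\rho_i+1/s$ and $\rho_i\le1-b+1/s$. By (8), its second difference is
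$$\gamma yb^x\big(\rho_{i_1}\rho_{i_2}-y\rho'_{i_1}\rho'_{i_2}\big)\ge-\gamma y\Big(\frac{2(1-b)}s+\frac3{s^2}\Big)\ge-(16\sigma+3\gamma)\frac y{s^2}.$$
Altogether,
$$\partial^2D\ge(1-19\sigma-4\gamma)\,y/s^2\ge0.$$

In particular, $\psi=D(\cdot,d)$ is convex. The second formula is the product of $\psi(|T\setminus H|+d)$ and $1-(x-d)/s$. Both factors are nonnegative, nonincreasing and supermodular, so Lemma 3.2 applies.

**Properties 2 and 3.** The terms in $b^x$ cancel in $D+G$, so $W$ does not depend on $x$ for $x\le d$. Writing $j=\max\{x-d,0\}$ and using the formula for $G$ at all nonnegative arguments, we have in every case
$$W(z,x)=1-\psi(z-j)(1-j/s)-G(z,d+j).$$
Increasing $z$ by one increases $G$ by at most $2\gamma a^z/s$. By (8), (9) and $1-j/s\ge d/s$,
$$W(z+1,x)-W(z,x)\ge\frac{a^z}s\Big((1-\sigma)(1-j/s)-2\gamma\Big)\ge\frac{a^z}s(1-j/s)(1-19\sigma)\ge0.$$
Summing this at $x=0$ gives $W(z,0)\ge h(z)/2$.

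Next let $x=d+j$ with $x+1\le\min\{z,s\}$. Since $1-(j+1)/s\le a(1-j/s)$, equation (9) gives
$$F(z,x+1)-F(z,x)\ge\frac\sigma s\,a^{z-j}\,(1-j/s)\,h(z-j).$$
On the other hand,
$$G(z,x+1)-G(z,x)=\frac\sigma s\,a^z\,b^j\,h(z).$$
The function $h$ is concave with $h(0)=0$, and $z-j>d$. So $h(z)\le(1+j/d)\,h(z-j)$. Moreover,
$$b^j(1+j/d)\le(1+j/d)^{-1}=1-\frac j{d+j}\le1-\frac js.$$
The increment of $G$ is therefore at most that of $F$, which completes property 2. Now $F\ge W\ge h/2$ and $2\gamma\le\mu$ give property 3.

**Property 4.** Since $\psi\le1$, we have $F(s,s)=1-\psi(d)\,d/s\ge1-\epsilon$. Also $a^s\ge(1-1/s)/e$, and
$$\frac1s\sum_{i=1}^sh(i)\ge\int_0^1(1-e^{-u})\,du=\frac1e.$$
Hence $\psi(s)\ge1/e+\sigma/e^2-1/s\ge1/e+4\epsilon$. It follows that
$$F(s,d)+\epsilon\le1-1/e-3\epsilon<(1-1/e-\epsilon)(1-2\epsilon)\le\alpha\,(F(s,s)-\epsilon).\qquad∎$$

## B Explicit networks: Proof of Theorem 6.1

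Suppose an algorithm $\mathcal A$ violates the theorem, for the constant $\tau$ fixed below. Then for every $C$ and all large $n$, there is an admissible tuple $(c,s,1/\epsilon,\ell)$ for which $\mathcal A$ succeeds with probability at least $2/3$ on all the models in question.

Fix a constant $d\ge32$, and take $C$ sufficiently large in terms of $d$. We use case (A) of Section 4. For every admissible tuple, (3) holds, $L\le n^{4/C}$, and $\ell q\le1/10$. We will solve 3-SAT on $m$ variables in randomized time $2^{O(m/d)}$, where the constant in the exponent depends only on $\mathcal A$. For large $d$, this contradicts the hypothesis.

### B.1 Encoding a solution in the hidden set

Add dummy variables so that $d+1$ divides $m$. The isolation lemma of Valiant and Vazirani [14] appends random affine equations over $\mathbb F_2$ to a formula, in polynomial time, so that a satisfiable formula is left with exactly one solution with probability $\Omega(1/m)$. Let $\Phi$ be the resulting system, and suppose that it has a unique solution.

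Let $\mathbb F$ be the field of size $2^{m/(d+1)}$, and let $V=\mathbb F^2$. Thus $n=2^{2m/(d+1)}$. Identify assignments with polynomials over $\mathbb F$ of degree at most $d$, through the bits of their coefficients, and let $P$ be the solution. Fix $X\subseteq\mathbb F$ of size $s$, and put
$$H=\{(u,P(u)):u\in X\}.$$
A set of $d+1$ nodes lies in $H$ exactly when their first coordinates are distinct elements of $X$ and the polynomial interpolating them satisfies $\Phi$. This test does not require knowing $P$.

### B.2 Replacing a simulation by a network

Take a simulation $(B,\theta)$ of $\mathcal G_H$. Choose $N$ nodes uniformly at random to serve as *gates*, where $N$ is the size of the circuit below. Call the other nodes *ordinary*. Independently assign every node to one of $L^5$ uniform buckets.

Call a seed set $T$ *regular* if $|T|<L$, it contains no gate, and its nodes lie in distinct buckets. We describe a monotone threshold circuit whose inputs are the ordinary nodes. It needs to be correct only on regular sets.

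1. **Reading the seeds.** For each bucket, bit position and bit value, take the OR of the ordinary nodes in that bucket whose name has that value at that position. If the bucket holds one seed, these gates give the bits of its name and their complements. If it holds none, they are all $0$.

2. **Testing tuples.** For each tuple of $d+1$ distinct buckets and each tuple of $d+1$ distinct elements of $X$, test that the buckets hold seeds with those first coordinates and that the interpolating polynomial satisfies $\Phi$. With the first coordinates fixed, each coefficient bit and each affine equation is a parity of input bits, or the complement of one. Such a function of $f$ bits is an OR, over the appropriate $j$, of the condition "at least $j$ bits are $1$ and at least $f-j$ complements are $1$". So each test is a monotone threshold circuit of size $\mathrm{poly}(m)$, with depth bounded by an absolute constant.

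3. **Counting.** Mark a bucket if it occurs in a successful test. The number of marked buckets is $x$ if $x>d$, and $0$ otherwise. Let $\iota=\mathbf 1[T\cap B\ne\emptyset]$, which is one OR gate. Create an output gate for the condition "$z\ge z_0$, $x\ge x_0$ and $\iota\ge\iota_0$" for every $1\le z_0<L$, every $\iota_0\in\{0,1\}$, and every $x_0\le\min\{z_0,s\}$ with $x_0=0$ or $x_0>d$.

Insert copying gates so that the circuit is layered, with its outputs in layer $\tau-1$. Here $\tau$ is an absolute constant. All thresholds can be taken positive.

By property 2 of Lemma 4.1, $p(T)$ is a nondecreasing function $p(z,x,\iota)$ that is constant in $x$ for $x\le d$. Make each ordinary node $v$ the OR of the output gates with $\theta_v\le p(z_0,x_0,\iota_0)$.

Finally, add a chain of $\tau-1$ gates. The first becomes active when at least $L$ other nodes are active, and each later gate copies its predecessor. The last has an edge to every other node, with weight equal to that node's threshold.

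The total number of gates is $N=L^{O(d)}\mathrm{poly}(m)$. So $N\le n/L^4$ for large $C$ and $m$. Let $R'$ and $I'$ denote reachability and influence in the resulting $\tau$-step model.

### B.3 The new model belongs to $\mathcal C(n,c)$

If $T=\emptyset$, then $R'=R=0$. If $|T|\ge L$, the chain activates all nodes by step $\tau$, so $R'=R=n$.

If $T$ is regular, the first gate of the chain is inactive at step $1$, so the chain affects no other node by step $\tau$. Layer $j$ of the circuit is inactive before step $j$ and takes its correct value at step $j$. Hence an ordinary node $v\notin T$ is active at step $\tau$ exactly when $\theta_v\le p(T)$. In this case $|R'-R|\le N$.

A fixed set with $|T|<L$ fails to be regular with probability at most $LN/n+L^2/L^5\le2L^{-3}$. Therefore, for every $T$,
$$|I'(T)-I(T)|\le3nL^{-3},\qquad\mathbb E\big(R'(T)-R(T)\big)^2\le3n^2L^{-3}.\tag{10}$$

**Submodularity.** At a base set with $|T|<L$ we have $\partial^2\omega\ge L^{-2}$. On sets of size at most $L+1$ we have $(n-z)(1-F/K)\ge n/4$. By (6) and Lemma 3.2, $\partial^2I\le-n/(4L^2)$. Since $L\ge48$, (10) gives
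$$\partial^2I'\le-\frac n{4L^2}+\frac{12n}{L^3}\le0.$$
At a base set with $|T|\ge L$, all four values of $I'$ equal $n$.

**Variance.** For $T\ne\emptyset$, (6) gives $I(T)\ge n/L$. By (10), $\|R'(T)-R(T)\|_2\le\sqrt{3/L}\,I(T)\le I(T)/10$. With Lemma 4.2,
$$\sqrt{\operatorname{Var}R'(T)}\le\big(\sqrt{c/2}+0.1\big)I(T)\le0.9\sqrt c\,I(T)\le\sqrt c\,I'(T).$$

**Approximate maximizers.** We have $3nL^{-3}\le\epsilon n/(2K)$. By (5), (10) and property 4, every $(1-1/e-\epsilon)$-approximate seed set for $I'$ contains more than $d$ nodes of $H$.

### B.4 The reduction

The network of an unhinted simulation can be sampled from $\Phi$ alone, in time polynomial in $n$. It suffices to compute the values of $p$ to precision $n^{-10}$, which changes the joint law of $\ell$ networks by $o(1)$ in total variation.

Run $\mathcal A$ on $\ell$ such networks. Genuine simulations include a hinted one with probability at most $\ell q\le1/10$. So with probability at least $1/2$, the output contains $d+1$ nodes of $H$. Interpolating each of its at most $s^{d+1}\le n$ subsets of size $d+1$ then recovers $P$.

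We try all admissible tuples, of which there are at most $n^4$, and repeat the isolation step $O(m)$ times. We always stop $\mathcal A$ at its time bound, and we accept only after verifying a solution. This decides satisfiability with bounded error. For large $m$ the total time is $n^{O(1)}=2^{O(m/d)}$, where the constant in the exponent does not depend on $d$. ∎

## C Online block greedy: Proof of Theorem 7.1

Build the estimator $\hat I$ of Lemma 3.1 with failure probability $\delta/2$. This takes $O(\Lambda_t)$ simulations. Fix $\hat I$ and assume it is accurate. On $m=O(\Lambda_t)$ fresh simulations, run online block greedy with each of the guesses
$$M=2^i\max_v\hat I(\{v\}),\qquad0\le i\le\lceil\log_2(2s)\rceil.$$
Return the candidate that maximizes $\hat I$. The bounds on queries and time follow from this description.

Since $\mathrm{OPT}_1\le\mathrm{OPT}_s\le s\,\mathrm{OPT}_1$, some guess lies in $[\mathrm{OPT}_s,2\,\mathrm{OPT}_s]$. We analyze that guess and measure $R$ and $I$ in units of $M$. Then $1/2\le\mathrm{OPT}_s\le1$, and for $|T|\le s$,
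$$\mathbb ER(T)^2\le2c,\qquad0\le I(T)-\mathbb E\bar R(T)\le\frac{\mathbb ER(T)^2}{4\Gamma}\le\frac\epsilon{2k}.\tag{11}$$
Each simulation is monotone, so $0\le g_{ij}\le\Gamma$.

Let $O$ be an optimal set of size $s$, and let $X_{ij}$ be the average of $g_{ij}(A)$ over the $t_j$-subsets $A$ of $O$. Define
$$U_{ij}=\sum_A\pi_{ij}(A)g_{ij}(A),\qquad Y_{ij}=\frac1\eta\ln\sum_A\pi_{ij}(A)e^{\eta g_{ij}(A)},\qquad\Delta_{ij}=Y_{ij}-U_{ij}\in[0,\Gamma].$$
Write $\mathbb E_i$ for expectation conditioned on the rounds before $i$.

**Exponential weights.** Consider the logarithm of $\sum_A\exp(\eta\sum_{i'\le i}g_{i'j}(A))$. It starts at most at $t\ln n$, grows by $\eta Y_{ij}$ in round $i$, and ends at least at $\eta\sum_iX_{ij}$. Hence, for every $j$,
$$\sum_i(X_{ij}-Y_{ij})\le\frac{t\ln n}\eta.\tag{12}$$

**The cost of the learning rate.** Since $\ln y\le y-1$ and $(e^y-1-y)/y^2$ is increasing,
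$$\Delta_{ij}\le\frac{e^{\eta\Gamma}}{\eta\Gamma^2}\sum_A\pi_{ij}(A)g_{ij}(A)^2\le\frac{ek}\Gamma\sum_A\pi_{ij}(A)g_{ij}(A)^2.$$
Given the earlier rounds, $A_{ij}$ is independent of the function $g_{ij}$. Also, the realized gains $g_{ij}(A_{ij})$ are nonnegative and sum over $j$ to at most $\bar R_i(S_{ik})$. Therefore
$$\mathbb E_i\sum_j\Delta_{ij}\le\frac{ek}\Gamma\,\mathbb E_i\sum_jg_{ij}(A_{ij})^2\le\frac{ek}\Gamma\,\mathbb E_i\bar R_i(S_{ik})^2\le6\epsilon.\tag{13}$$
The $k$ stages thus share a single second-moment bound, which is what allows $e^{\eta\Gamma}$ to be as large as $ek$.

**Greedy progress.** Fix $i$, and let $D_j=\mathrm{OPT}_s-\mathbb E_iI(S_{ij})$. By submodularity, adding a uniform $t_j$-subset of $O$ to a set $S$ gains, in expectation, at least a $t_j/s$ fraction of $I(S\cup O)-I(S)$. With (11), this gives
$$\mathbb E_iX_{ij}\ge\frac{t_j}sD_{j-1}-\frac\epsilon{2k},\qquad\mathbb E_iU_{ij}\le D_{j-1}-D_j+\frac\epsilon{2k}.$$
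So $\mathbb E_i(X_{ij}-U_{ij})\ge D_j-(1-t_j/s)D_{j-1}-\epsilon/k$.

Let $\lambda_j=\prod_{j'>j}(1-t_{j'}/s)$, so that $\lambda_0\le1/e$, and put
$$Z_i=I(S_{ik})+\sum_{j=1}^k\lambda_j(X_{ij}-Y_{ij}).$$
With weights $\lambda_j$, the terms $D_j-(1-t_j/s)D_{j-1}$ telescope to $D_k-\lambda_0D_0$. Using (13) and $D_0\le\mathrm{OPT}_s$, we obtain
$$\mathbb E_iZ_i\ge(1-1/e)\,\mathrm{OPT}_s-7\epsilon.$$

**Concentration.** By (11), both $\sum_jX_{ij}$ and $\sum_jU_{ij}$ have conditional second moment at most $2ck^2$. By (13), that of $\sum_j\Delta_{ij}$ is at most $k\Gamma\cdot6\epsilon=6ck^2$. The variable $Z_i$ is a difference of two nonnegative terms, bounded by $1+\sum_jX_{ij}$ and by $\sum_jU_{ij}+\sum_j\Delta_{ij}$. Hence
$$\mathbb E_iZ_i^2\le2(1+2ck^2+2ck^2+6ck^2)\le22ck^2.$$

Let $\zeta=1/(k\Gamma)=\epsilon/(ck^2)$. Then $\zeta Z_i\ge-1$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$,
$$\mathbb E_ie^{-\zeta Z_i}\le\exp\Big(-\zeta\big((1-1/e)\,\mathrm{OPT}_s-29\epsilon\big)\Big).$$
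Iterate this over $i$, apply Markov's inequality, and use (12). With probability at least $1-\delta/2$,
$$\frac1m\sum_iI(S_{ik})\ge(1-1/e)\,\mathrm{OPT}_s-29\epsilon-\frac1m\left(\frac{\ln(2/\delta)}\zeta+\frac{kt\ln n}\eta\right).$$
By the choice of $m$, the last term is at most $\epsilon$.

Since $\mathrm{OPT}_s\ge1/2$, some candidate has ratio at least $1-1/e-60\epsilon$. Selecting with $\hat I$ loses at most another $2\epsilon$. Running the algorithm with $\epsilon/62$ in place of $\epsilon$ proves the theorem. ∎
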